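\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\DUEL}{\texttt{DUEL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{\DUEL: A Determinantal Method and Minimax Signal Bounds for Feature Selection in Partially Separable Functional Regressions with Few Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
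\maketitle

\begin{abstract}
Feature selection in function-on-function regression often starts by estimating Functional Principal Components, which presumes more subjects than relevant components. We study the opposite regime, where the sample size $n$ is at most a small multiple of the effective rank $d$ of the curves. We assume that the $p$ features are partially separable in an unknown basis, that their score covariance matrices have condition number at most $\kappa$, that a fourth moment bound holds, and that at most a fixed number $p_0$ of features are active. The coefficient surfaces need not be smooth or diagonal, and their signal is measured by an eigenvalue-weighted squared norm. For signals up to order $d$, and up to constants and a power of $\log p$, the minimax signal for exact selection is $(d/n)^{p_0}$ when $1<\kappa<1+\sqrt{2/p_0}$. It is $(d/n)^{p_0+1/2}$ when $\kappa$ exceeds a finite constant depending on $p_0$, and lies between these two rates otherwise. For large $\kappa$, a signal equal to a small fixed multiple of $d$ therefore requires $d^{(2p_0-1)/(2p_0+1)}$ subjects, up to a factor of order $\log p$. This is polynomially fewer than estimation requires. The upper bounds are attained by \DUEL, a method that estimates neither the basis nor the surfaces and whose cost is linear in $p$. We also show that the rate is $d/n$ for every fixed $p_0$ if the basis is known, and that for $p_0\ge2$ no power of $d/n$ suffices if the features have no common basis.
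\end{abstract}

\section{Introduction}
\label{sec:intro}

Many scientific studies record a large number of candidate predictors in order to find the few that drive an outcome. Penalized methods such as the Lasso \citep{tibshirani} and its group version \citep{yuanlin} do this by estimating the coefficients and reporting those that are not zero. Selection is thus obtained from estimation, and is usually analyzed at sample sizes where estimation is possible.

In functional data analysis each predictor is a curve, and estimation is much more demanding. We consider the function-on-function model
\begin{equation}
\label{eq:model}
\cY_i(t)=\sum_{j=1}^p\int_{\mathcal S}\cB_j(t,s)\cX_{ij}(s)\,ds+\epsilon_i(t),\qquad i=1,\dots,n .
\end{equation}
The subjects are i.i.d., all variables are centered with finite second moments, $\cX_{ij}\in\LL^2(\mathcal S)$, $\cY_i\in\LL^2(\mathcal T)$, the surfaces are square integrable, and the errors are uncorrelated with the features. The goal is to recover the active set $J=\{j:\cB_j\ne0\}$, which has at most $p_0$ elements.

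The \texttt{FAStEN} method of \citet{fasten} replaces each curve by a few Functional Principal Component (FPC) scores and solves an adaptive group Elastic Net. Its supervised version uses one basis for all the features. Its theory assumes separated eigenvalues and numbers of components that grow as a small power of $n$, so that the error in the estimated FPCs can be neglected. The authors close by asking how the basis and the number of components should be chosen for selection and for estimation separately. Long recordings and images make this question acute, because they can have more components of comparable variance than there are subjects. In that case neither the FPCs nor the surfaces can be estimated in general. Can the active features still be found, and what does it cost not to know the basis?

In this paper, we answer these questions in the setting where a single basis is exactly right for all the features. They are called \emph{partially separable} \citep{zapata} if there is an orthonormal basis $(\phi_\ell)$ of $\LL^2(\mathcal S)$ such that
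\begin{equation}
\label{eq:ps}
\EE[\cX_{ij}(s)\cX_{ik}(s')]=\sum_{\ell\ge1}\Gamma_\ell(j,k)\,\phi_\ell(s)\phi_\ell(s'),\qquad j,k=1,\dots,p .
\end{equation}
The basis and the $p\times p$ matrices $\Gamma_\ell$ are unknown, and the matrices may vary arbitrarily with $\ell$. Let $\kappa$ bound their condition numbers, and let $d$ bound the effective ranks of the features and of the response. Table~\ref{tab:rates} gives the squared signal $\beta^2$ that each active surface must carry, in the sense of \eqref{eq:signal} below, for exact selection to be possible.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Common basis of the features & Minimax squared signal\\
\midrule
known & $d/n$\\
unknown, $1<\kappa<1+\sqrt{2/p_0}$ & $(d/n)^{p_0}$\\
unknown, $\kappa\ge\kappa_0(p_0)$ & $(d/n)^{p_0+1/2}$\\
none, $p_0\ge2$, $\kappa>1$ & at least $c_k(d/n)^k$ for every $k$\\
\bottomrule
\end{tabular}
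\caption{Rates for fixed $p_0$ and $n\le cd$, under the conditions of Section~\ref{sec:theory}. Upper bounds carry a power of $\log p$, and lower bounds are capped at order $d$. The constant $\kappa_0(p_0)$ is finite but not explicit. For intermediate $\kappa$ the rate lies between the second and third rows.}
\label{tab:rates}
\end{table}

Not knowing the FPCs therefore has a large cost: each additional active feature multiplies the required signal by $d/n$. Selection is nevertheless possible well before estimation is. For large $\kappa$ and a signal equal to a small multiple of $d$, selecting one, two or three features takes about $d^{1/3}$, $d^{3/5}$ or $d^{5/7}$ subjects, while estimating a single surface takes order $d$.

The exponents have an algebraic origin. A polynomial of degree $k$ in the score covariances, summed over the components, can be estimated with error $(d/n)^{k/2}$ without finding the basis. Best subset selection compares two explained variances, and clearing their denominators gives a polynomial of degree $2p_0+1$. This leads to our method, Determinantal Unbiased ELimination (\DUEL). We then prove that no polynomial of lower degree separates two disjoint supports of size $p_0$, and we turn this fact into a lower bound for all selection procedures.

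The rest of the paper proceeds as follows. Section~\ref{sec:method} develops \DUEL. Section~\ref{sec:theory} states the upper and lower bounds and relates them to earlier work. Section~\ref{sec:conclusion} contains final remarks. All proofs are in the Appendix.

\section{Methodology}
\label{sec:method}

\subsection{Common components' representation}

We drop the subject index and identify each surface with its integral operator. We write $(u\otimes v)h=\langle v,h\rangle u$, and use $\norm{\cdot}$ for vector and operator norms and $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. Let $\Sigma_{jk}=\EE[\cX_j\otimes\cX_k]$ and $C_j=\EE[\cY\otimes\cX_j]$.

By \eqref{eq:ps}, the scores $x_{j\ell}=\langle\cX_j,\phi_\ell\rangle$, $j=1,\dots,p$, have covariance matrix $\Gamma_\ell$, and scores with different $\ell$ are uncorrelated. Define the curves
\begin{equation}
\label{eq:bc}
b_{j\ell}=\cB_j\phi_\ell,\qquad c_{j\ell}=C_j\phi_\ell=\sum_{k\in J}\Gamma_\ell(k,j)\,b_{k\ell}.
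\end{equation}
We suppose that, for some numbers $\lambda_\ell\in[0,1]$,
\begin{equation}
\label{eq:cond}
\kappa^{-1}\lambda_\ell I_p\preceq\Gamma_\ell\preceq\lambda_\ell I_p .
\end{equation}
Components with $\lambda_\ell=0$ play no role and are left out of all sums. The signal of feature $j$ is
\begin{equation}
\label{eq:signal}
\beta_j^2=\sum_\ell\lambda_\ell^{2p_0+1}\norm{b_{j\ell}}^2 .
\end{equation}
If the non-zero $\lambda_\ell$ all equal one, this is the squared $\LL^2$ norm of the surface on those components. In general, it is at least a constant times the squared norm on the components with $\lambda_\ell\ge1/2$. The remaining components are not assumed to be negligible.

\subsection{Determinantal formulation}

For $A\subseteq\{1,\dots,p\}$, let $\Gamma_{\ell,A}$ be the corresponding principal sub-matrix of $\Gamma_\ell$, and set
\[
D_\ell(A)=\det\Gamma_{\ell,A},\qquad R_\ell(A)=\sum_{j,k\in A}\Gamma_{\ell,A}^{-1}(j,k)\,\langle c_{j\ell},c_{k\ell}\rangle ,
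\]
with $D_\ell(\emptyset)=1$ and $R_\ell(\emptyset)=0$. The quantity $R_\ell(A)$ is the response variance explained by the $\ell$-th scores of the features in $A$.

The active set maximizes $R_\ell$ for every $\ell$ separately. We may therefore compare two sets using any positive weights on the components, and we choose the weights that cancel the matrix inverses:
\begin{equation}
\label{eq:T}
T(A,A')=\sum_\ell D_\ell(A)D_\ell(A')\big[R_\ell(A)-R_\ell(A')\big].
\end{equation}
A \emph{cycle trace of length} $k\ge2$ is a quantity of the form
\begin{equation}
\label{eq:cycle}
\tr\big(C_j\Sigma_{a_1a_1'}\cdots\Sigma_{a_{k-2}a_{k-2}'}C_{j'}^*\big)
=\sum_\ell\langle c_{j\ell},c_{j'\ell}\rangle\prod_{i=1}^{k-2}\Gamma_\ell(a_i,a_i') .
\end{equation}
Its left-hand side does not involve the basis. The next Proposition collects the properties of $T$ that we need (see Appendix~\ref{app:prop} for a proof).

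\begin{proposition}
\label{prop:T}
Assume \eqref{eq:ps}, \eqref{eq:cond}, $|J|\le p_0$, and $\beta_j\ge\beta>0$ for $j\in J$. Put $\tau=\beta^2/(2\kappa^{2p_0+1})$.
\begin{enumerate}[label=(\roman*)]
\item If $|A|,|A'|\le p_0$, then $T(A,A')$ is a known signed sum of cycle traces of length $|A|+|A'|+1$. The number of terms is bounded by a function of $p_0$.
\item Let $|A|<p_0$ and $u_j=T(A\cup\{j\},A)$ for $j\notin A$. Then $u_j\ge0$, and all the $u_j$ vanish if $J\subseteq A$. Otherwise $u_*=\max_{j\in J\setminus A}u_j$ satisfies
\[
u_*\ge2\tau,\qquad \sum_{j\notin J\cup A}u_j\le\frac{p_0(\kappa-1)^2}{4}\,u_* .
\]
\item If $|A|=|J|=p_0$ and $A\ne J$, then $T(J,A)\ge2\tau$.
\end{enumerate}
\end{proposition}

\subsection{DUEL algorithm}

\paragraph{Trace estimation.}
Fix an error level $\alpha\in(0,1/2)$, and let $G$ be the smallest odd integer that is at least $8\log((p+1)^{2p_0}/\alpha)$. We split the subjects into $G$ groups, and each group into $2p_0+1$ batches of size $N=\lfloor n/(G(2p_0+1))\rfloor$.

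Within a group, we estimate \eqref{eq:cycle} by replacing its $i$-th factor with the sample cross-covariance from the $i$-th batch. The batches are independent, so the estimate is unbiased. Proposition~\ref{prop:T}(i) then gives one unbiased estimate of $T(A,A')$ per group, and $\hat T(A,A')$ denotes the median of these $G$ values.

\paragraph{Search.}
Algorithm~\ref{alg:duel} grows a small tree of candidate sets. By Proposition~\ref{prop:T}(ii), only a bounded number of inactive features can compete with the best active one, so a bounded branching factor suffices. The candidates of size $p_0$ are then compared in pairs.

\begin{algorithm}[h]
\caption{\textbf{DUEL Method}}
\label{alg:duel}
\textbf{GOAL:} recover $J$, given $p_0,\kappa,\beta,\alpha$. Set $\tau=\beta^2/(2\kappa^{2p_0+1})$, $M=\lfloor p_0(\kappa-1)^2/2\rfloor+1$ and $\mathcal A_0=\{\emptyset\}$.
\begin{enumerate}[label=\textbf{(\arabic*)}]
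\item \texttt{FOR} $r=0,\dots,p_0-1$:
\begin{itemize}
\item Compute the scores $\hat T(A\cup\{j\},A)$ for all $A\in\mathcal A_r$ and $j\notin A$.
\item If some $A\in\mathcal A_r$ has no score above $\tau$, return $\hat J=A$.
\item Otherwise form $\mathcal A_{r+1}$ by keeping, for each $A\in\mathcal A_r$, the $M$ sets $A\cup\{j\}$ with the largest scores (all of them if there are fewer than $M$).
\end{itemize}
\item Return a set $\hat J\in\mathcal A_{p_0}$ with $\hat T(\hat J,A)>0$ for all other $A\in\mathcal A_{p_0}$, or $\emptyset$ if there is none.
\end{enumerate}
\end{algorithm}

If $\kappa<1+\sqrt{2/p_0}$, then $M=1$ and step (2) makes no comparison. \DUEL\ is then a forward selection in the style of orthogonal matching pursuit \citep{tropp}, and it only uses cycles of length at most $2p_0$.

\paragraph{Computational cost.}
An estimated cycle trace of length $k$ equals $N^{-k}$ times the trace of a product of $k$ matrices of size $N\times N$. Their entries are inner products between curves from consecutive batches. For fixed $p_0$ and $\kappa$ the algorithm evaluates $\hat T$ on $\mathcal O(p)$ pairs, so it needs $\mathcal O(pn^2)$ inner products and $\mathcal O(pn^3)$ further operations. It computes no eigendecomposition and has no truncation parameter.

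\section{Minimax properties}
\label{sec:theory}

In this section, we determine how strong the signal must be for exact selection. Throughout, $p_0\ge1$, $p\ge2p_0$ and $d\ge1$ are integers, $\kappa>1$, $\nu\ge2$ and $\beta>0$. We write $\Sigma_U$ for the covariance operator of a variable $U$, and impose the following conditions on model \eqref{eq:model}:
\begin{enumerate}[label=\textbf{\Alph*.}]
\item The features satisfy \eqref{eq:ps} for some orthonormal basis $(\phi_\ell)$;
\item The bounds \eqref{eq:cond} hold, with $0\le\lambda_\ell\le1$ and $\sum_\ell\lambda_\ell^2\le d$;
\item $\norm{\Sigma_\cY}\le1$ and $\tr(\Sigma_\cY^2)\le d$;
\item $\Var\langle U,QV\rangle\le\nu\,\norm{\Sigma_U^{1/2}Q\Sigma_V^{1/2}}_2^2$ for all $U,V\in\{\cX_1,\dots,\cX_p,\cY\}$ and all bounded operators $Q$;
\item $|J|\le p_0$, and $\beta_j\ge\beta$ for all $j\in J$.
\end{enumerate}

Condition \textbf{A} concerns the features only. Conditions \textbf{B} and \textbf{C} fix the scale and define the effective rank. They allow infinitely many components, and require neither gaps between eigenvalues nor an irrepresentable condition. Condition \textbf{D} is a fourth moment bound, which holds with $\nu=2$ for jointly Gaussian curves. Condition \textbf{E} specifies sparsity and signal strength.

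Let
\[
\mathcal R_n(\beta)=\inf_{\hat J}\,\sup\,\PP[\hat J\ne J],
\]
where the infimum is over all selection procedures and the supremum is over all laws satisfying \textbf{A}--\textbf{E}. Our first Theorem gives the guarantee for \DUEL\ (see Appendix~\ref{app:upper} for a proof).

\begin{theorem}
\label{th:upper}
Let $\gamma=p_0$ if $\kappa<1+\sqrt{2/p_0}$, and $\gamma=p_0+1/2$ otherwise. There is $C=C(p_0,\kappa,\nu)$ such that, under conditions \textbf{A}--\textbf{E}, \DUEL\ returns $J$ with probability at least $1-\alpha$ whenever
\[
n\ge C\log(p/\alpha)\qquad\text{and}\qquad
\beta^2\ge C\Big(1+\frac{d\log(p/\alpha)}{n}\Big)^{\gamma}.
\]
\end{theorem}

The next Theorem shows that both exponents are unavoidable, whatever the computing time (see Appendix~\ref{app:lower} for a proof).

\begin{theorem}
\label{th:lower}
For every $p_0$ there is $\kappa_0=\kappa_0(p_0)<\infty$ with the following property. Let $\gamma=p_0+1/2$ if $\kappa\ge\kappa_0$, and $\gamma=p_0$ if $1<\kappa<\kappa_0$. There is $c=c(p_0,\kappa)>0$ such that $\mathcal R_n(\beta)\ge1/4$ whenever
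\[
n\le cd\qquad\text{and}\qquad\beta^2\le c\min\{d,(d/n)^{\gamma}\}.
\]
The bound holds already for Gaussian laws with $\lambda_1=\dots=\lambda_d=1$.
\end{theorem}

For fixed $p$, the two Theorems agree up to constants when $\kappa<1+\sqrt{2/p_0}$ or $\kappa\ge\kappa_0$, provided $n\le cd$ and $(d/n)^\gamma\le d$. Taking $\alpha=1/5$ and solving for $n$ gives the required number of subjects.

\begin{corollary}
\label{cor:n}
Fix $p_0$, $\nu$, $\kappa\ge\kappa_0(p_0)$ and a sufficiently small $\delta>0$. Let $n^*$ be the smallest $n$ with $\mathcal R_n(\sqrt{\delta d})<1/4$. There are $c',C'>0$, independent of $d$ and $p$, such that for all large $d$
\[
c'\,d^{\frac{2p_0-1}{2p_0+1}}\le n^*\le C'\,d^{\frac{2p_0-1}{2p_0+1}}\log p .
\]
For $1<\kappa<1+\sqrt{2/p_0}$ the same holds with exponent $1-1/p_0$.
\end{corollary}

At this signal level, the weights in \eqref{eq:signal} can be traded for a more familiar requirement. If $\norm{\cB_j}_2^2\le d$ and $\EE\norm{\cB_j\cX_j}^2\ge\delta d$, then Jensen's inequality gives $\beta_j^2\ge\delta^{2p_0+1}d$.

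At sample sizes $n=o(d)$ the surfaces cannot be estimated. To see this, take one Gaussian feature with identity covariance on $d$ components, no noise, and $\cB_1=\sqrt\delta\,O$ with $O$ a Haar orthogonal matrix. Given the sample, $O$ is symmetrically distributed on the orthogonal complement of the $n$ observed feature curves. Every estimator therefore has average squared error at least $(1-n/d)\norm{\cB_1}_2^2$.

The last Theorem isolates the role of the basis (see Appendix~\ref{app:basis} for a proof).

\begin{theorem}
\label{th:basis}
\begin{enumerate}[label=(\roman*)]
\item Known basis: suppose that the basis in condition \textbf{A} is given. Then Theorem~\ref{th:upper} holds with $\gamma=1$ for the version of \DUEL\ that replaces each sample cross-covariance between features by its diagonal part in that basis. Theorem~\ref{th:lower} also holds with $\gamma=1$.
\item No common basis: let $p_0\ge2$. Consider the Gaussian models in which each curve has $d$ coordinates, the joint covariance matrix of the features has spectrum in $[1/\kappa,1]$, condition \textbf{C} holds, $|J|\le p_0$, and $\norm{\cB_j}_2\ge\beta$ for $j\in J$. For every integer $k\ge1$ there is $c=c(k,\kappa)>0$ such that the minimax error probability over these models is at least $1/4$ whenever $n\le cd$ and $\beta^2\le c\min\{d,(d/n)^k\}$.
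\end{enumerate}
\end{theorem}

Earlier selection guarantees concern regimes where the active part of the model can be estimated. Besides \citet{fasten}, these include \citet{guo1}, who analyze a functional Elastic Net with scalar response under an irrepresentable condition, and \citet{guo2}, who identify the form of each effect and illustrate their conditions with partially separable features. \citet{wahl} compares norms of projections in additive models, and \eqref{eq:T} is a reweighted form of such a comparison. \citet{lundborg} show that conditional independence of Gaussian curves cannot be tested without further restrictions. \citet{ramesh} recover supports where estimation is impossible, but with independent measurement matrices and independent random coefficients. The rate $d/n$ in Theorem~\ref{th:basis}(i) is that of testing a single cross-covariance \citep{ramdas}.

The closest work in method is that of \citet{kv17,kv18}. They estimate spectral moments and explained variance from a sublinear number of samples using unbiased cycle statistics, and our trace estimates are a sample-split version of theirs. \citet{lu} finds the minimax rate for one coefficient of a dense scalar regression when the dimension is proportional to $n$. In these regression problems the inverse covariance is approximated by polynomials or analytic filters, and the exponents deteriorate as the condition number grows. Under partial separability we cancel the inverse exactly, and the exponent is bounded in terms of $p_0$ alone. Thresholds of the form $n\approx d^{1-2/k}$ also appear in the asymptotics of Wishart matrices \citep{bubeck,chetelat}. We are not aware of earlier minimax rates for functional feature selection with $n$ below the effective rank.

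\section{Conclusions}
\label{sec:conclusion}

We studied exact selection of a bounded number of partially separable functional features when there are fewer subjects than components. The signal needed is a power of $d/n$. With an unknown basis the exponent is $p_0$ for weakly correlated features and $p_0+1/2$ when strong correlation is allowed, against $1$ with a known basis. \DUEL\ attains these rates up to a power of $\log p$, using only inner products between curves. In this setting, selection does not require choosing a number of components.

Several questions remain open. Our bounds differ by a factor $(d/n)^{1/2}$ for intermediate condition numbers, and the proof gives no explicit value for $\kappa_0$. We have not determined the exact dependence on $\log p$, or tracked the constants when $p_0$ grows. Finally, our results are theoretical. Sample splitting keeps the analysis short but is wasteful, and a practical implementation should average over splits.

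\appendix

\section{Algorithmic results}

\subsection{Proposition \ref{prop:T}}
\label{app:prop}

\begin{proof}
\emph{(i)} By Cramer's rule,
\[
D_\ell(A)R_\ell(A)=\sum_{j,k\in A}\operatorname{adj}(\Gamma_{\ell,A})(j,k)\langle c_{j\ell},c_{k\ell}\rangle .
\]
The entries of the adjugate have degree $|A|-1$ in $\Gamma_\ell$, and $D_\ell(A')$ has degree $|A'|$. Expanding both and summing over $\ell$ gives terms of the form \eqref{eq:cycle} with $k=|A|+|A'|+1$. The same holds with $A$ and $A'$ exchanged. The sums converge absolutely because the $C_j$ are Hilbert--Schmidt.

\emph{(ii)} Let $\Gamma_\ell^A$ be the Schur complement of $\Gamma_{\ell,A}$ in $\Gamma_\ell$. Its inverse is a principal sub-matrix of $\Gamma_\ell^{-1}$, so its spectrum lies in $[\lambda_\ell/\kappa,\lambda_\ell]$. Subtracting the midpoint of this interval shows that its off-diagonal blocks have norm at most $\lambda_\ell(\kappa-1)/(2\kappa)$.

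By \eqref{eq:bc}, $R_\ell(A)$ is the second moment of the linear projection of $\sum_{k\in J}b_{k\ell}x_{k\ell}$ on $(x_{j\ell})_{j\in A}$. Hence
\[
R_\ell(A\cup\{j\})-R_\ell(A)=\frac{\norm{\sum_{k\in J\setminus A}\Gamma_\ell^A(k,j)b_{k\ell}}^2}{\Gamma_\ell^A(j,j)} .
\]
Since $D_\ell(A\cup\{j\})=D_\ell(A)\Gamma_\ell^A(j,j)$, we obtain
\[
u_j=\sum_\ell D_\ell(A)^2\Big\lVert\sum_{k\in J\setminus A}\Gamma_\ell^A(k,j)b_{k\ell}\Big\rVert^2 .
\]
This is non-negative, and it is zero if $J\subseteq A$. Otherwise put
\[
Z=\sum_\ell D_\ell(A)^2\lambda_\ell^2\sum_{k\in J\setminus A}\norm{b_{k\ell}}^2\ \ge\ \kappa^{-2|A|}\,|J\setminus A|\,\beta^2 ,
\]
where we used $D_\ell(A)\ge(\lambda_\ell/\kappa)^{|A|}$ and $\lambda_\ell\le1$. The two spectral bounds give
\[
\sum_{j\in J\setminus A}u_j\ge\frac{Z}{\kappa^2},\qquad
\sum_{j\notin J\cup A}u_j\le\frac{(\kappa-1)^2Z}{4\kappa^2}.
\]
Thus $u_*\ge Z/(\kappa^2|J\setminus A|)\ge2\tau$. The second claim follows from $Z/\kappa^2\le p_0u_*$.

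\emph{(iii)} The same projection argument gives
\[
R_\ell(J)-R_\ell(A)=\sum_{j,k\in J\setminus A}\Gamma_\ell^A(j,k)\langle b_{j\ell},b_{k\ell}\rangle\ge\frac{\lambda_\ell}{\kappa}\sum_{j\in J\setminus A}\norm{b_{j\ell}}^2 .
\]
Multiply by $D_\ell(J)D_\ell(A)\ge(\lambda_\ell/\kappa)^{2p_0}$, sum over $\ell$, and note that $J\setminus A\ne\emptyset$.
\end{proof}

\subsection{Theorem \ref{th:upper}}
\label{app:upper}

We first bound the variance of one estimated trace.

\begin{lemma}
\label{lem:var}
Under conditions \textbf{A}--\textbf{D}, the estimate of a cycle trace of length $k$ from one group has variance at most $(1+\nu d/N)^k-1$.
\end{lemma}

\begin{proof}
The estimate is $\tr(F_1\cdots F_k)$, where the $F_i$ are independent and $F_i$ averages $N$ copies of $U_i\otimes V_i$, with $U_i,V_i\in\{\cX_1,\dots,\cX_p,\cY\}$. Each of these variables has $\norm{\Sigma_U}\le1$ and $\norm{\Sigma_U}_2^2\le d$. In particular $\norm{\EE F_i}\le1$.

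Write $F_i=\EE F_i+E_i$ and expand the product. There is one term for each set $I\subseteq\{1,\dots,k\}$ of positions holding a centered factor, and terms with different $I$ are uncorrelated.

Fix $I\ne\emptyset$ and $i\in I$. Given the other factors, the term has the form $\tr(E_iQ^*)$. By condition \textbf{D}, its conditional second moment is at most $(\nu/N)\norm{\Sigma_{U_i}^{1/2}Q\Sigma_{V_i}^{1/2}}_2^2$. This is exactly the value obtained when $E_i$ is replaced by $\sqrt{\nu/N}\,\tilde U_i\otimes\tilde V_i$, where $\tilde U_i$ and $\tilde V_i$ are fresh copies of $U_i$ and $V_i$, independent of each other.

We make this replacement successively for every $i\in I$, which can only increase the second moment. The trace then becomes $(\nu/N)^{|I|/2}$ times a product of $|I|$ independent variables $\langle\tilde V_i,Q_i\tilde U_{i'}\rangle$. Here $i'$ is the cyclic successor of $i$ in $I$, and $Q_i$ is a possibly empty product of means, so $\norm{Q_i}\le1$. Each variable has second moment
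\[
\tr(\Sigma_{V_i}Q_i\Sigma_{U_{i'}}Q_i^*)\le\norm{\Sigma_{V_i}}_2\norm{\Sigma_{U_{i'}}}_2\le d .
\]
Summing $(\nu d/N)^{|I|}$ over all $I\ne\emptyset$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The algorithm only uses pairs with $|A|+|A'|+1\le2\gamma$. By Proposition~\ref{prop:T}(i) and Lemma~\ref{lem:var}, each group estimate of such a $T(A,A')$ has standard deviation at most $\sigma=C_1(1+\nu d/N)^\gamma$, where $C_1$ depends only on $p_0$.

By Chebyshev's inequality, a group estimate is within $2\sigma$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within $2\sigma$ with probability at least $1-e^{-G/8}$. There are at most $(p+1)^{2p_0}$ pairs, so with probability at least $1-\alpha$ all these errors are at most $2\sigma$.

We have $G=\mathcal O(p_0\log(p/\alpha))$. For $C$ large enough, the hypotheses therefore imply $N\ge n/(2G(2p_0+1))$ and $2\sigma\le\tau/2$. We work on the event that all errors are at most $\tau/2$.

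Let $|A|<p_0$. By Proposition~\ref{prop:T}(ii), $A$ has a score above $\tau$ if and only if $J\not\subseteq A$. Suppose that $J\not\subseteq A$. An inactive $j$ whose estimated score is at least that of the maximizer defining $u_*$ has $u_j\ge u_*-\tau\ge u_*/2$. There are at most $p_0(\kappa-1)^2/2<M$ such indices. Hence one of the retained extensions of $A$ adds an element of $J$.

It follows that the algorithm does not stop at any level $r<|J|$, and by induction $J\in\mathcal A_{|J|}$. If $|J|<p_0$, then $J$ is the only set at this level with no score above $\tau$, and it is returned. If $|J|=p_0$ and $M=1$, it is the only final candidate. If $|J|=p_0$ and $M>1$, Proposition~\ref{prop:T}(iii) gives $\hat T(J,A)>0>\hat T(A,J)$ for every other candidate $A$, so again $\hat J=J$.
\end{proof}

\section{Minimax results}

The lower bounds have two parts. Lemma~\ref{lem:hide} shows that an unknown basis hides the high-order moments of the score covariances. Lemmas~\ref{lem:double} and~\ref{lem:match} produce models with different active sets and the same low-order moments.

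The duality between moment matching and polynomials is classical in minimax theory \citep{lns}, and planting a moment-matched law in a random direction is the device of \citet{dks}. We combine these with Lindeberg's replacement method, applied to the Gram matrix.

\subsection{Hiding the common basis}

Fix integers $q,r\ge1$. Let $\pi$ be a finitely supported law on covariance matrices $\Gamma$ of $q\times r$ arrays, with $\norm{\Gamma-I}<1$ on its support. For $H\le d/(2r)$, we define a random Gaussian model for $q$ curves with $d$ coordinates each.

Draw $\Gamma^{(1)},\dots,\Gamma^{(H)}$ from $\pi$ and a Haar orthogonal $d\times d$ matrix $O$, all independently. To generate a subject, form a $q\times d$ matrix from $H$ independent centered Gaussian $q\times r$ blocks with these covariances, followed by independent standard normal entries. Then multiply it on the right by $O$. The rows are the $q$ curves. The matrices $\Gamma^{(h)}$ and $O$ are common to all subjects. Let $P_\pi$ be the marginal law of $n$ subjects.

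\begin{lemma}
\label{lem:hide}
Let $m\ge1$, and suppose that every polynomial of degree less than $m$ in the entries of $\Gamma$ has the same mean under $\pi_0$ and $\pi_1$. There are $c_1,C_2>0$, depending only on $q,r,m,\pi_0,\pi_1$, such that for $1\le n\le c_1d$
\[
\TV(P_{\pi_0},P_{\pi_1})\le C_2H(n/d)^{m/2}.
\]
\end{lemma}

\begin{proof}
Stack the subjects in an $nq\times d$ matrix $\mathbf X$. Its law is invariant under orthogonal transformations on the right. Its conditional law given $\mathbf X\mathbf X^T$ is therefore the same under both priors, and it suffices to compare the Gram matrices
\[
\mathbf X\mathbf X^T=\sum_{h=1}^Hw_hw_h^T+W .
\]
Here the $nq\times r$ matrices $w_h$ are i.i.d., and $W$ is an independent standard Wishart matrix with $d-Hr$ degrees of freedom.

We change the prior of one block at a time. Adding the other, independent, blocks cannot increase total variation. Thus $\TV(P_{\pi_0},P_{\pi_1})\le H\eta$, where $\eta$ is the total variation distance for the same construction with one block and $d'=d-(H-1)r\ge d/2$ columns.

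In the one-block model a subject has covariance $I+(I_q\otimes U)\Delta(I_q\otimes U)^T$. Here $\otimes$ is the Kronecker product, $\Delta=\Gamma-I$, and $U$ is a uniform $d'\times r$ matrix with orthonormal columns. Let $L_{U,\Delta}$ be the likelihood ratio of $n$ such subjects with respect to the standard Gaussian law $P_*$. Gaussian integration and Sylvester's identity give
\[
\EE_*[L_{U,\Delta}L_{U',\Delta'}]=\det(I-\Delta Q\Delta'Q^T)^{-n/2},\qquad Q=I_q\otimes U^TU' .
\]
The integral is finite because both covariance matrices are smaller than $2I$.

Let $\theta<1$ bound $\norm{\Delta}$ on both supports, and put $x=\theta^2\norm{U^TU'}^2$ and $a=nqr/2$. Expand
\[
\det(I-z\Delta Q\Delta'Q^T)^{-n/2}=\sum_{k\ge0}f_kz^k .
\]
The coefficient $f_k$ is a homogeneous polynomial of degree $k$ in $\Delta$. The $qr$ eigenvalues of $\Delta Q\Delta'Q^T$ have modulus at most $x$. Comparison with $(1-zx)^{-a}$ then gives $|f_k|\le(a)_kx^k/k!$, where $(a)_k=a(a+1)\cdots(a+k-1)$.

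Set $z=1$, average over independent $U,U'$, and integrate both $\Delta$ and $\Delta'$ against $\pi_0-\pi_1$. The result is the squared $L^2(P_*)$ distance between the two mixture densities, which is at least $4\eta^2$. The terms with $k<m$ vanish, and the product signed measure has total mass at most $4$ in absolute value. Hence
\begin{equation}
\label{eq:eta}
\eta^2\le\EE\sum_{k\ge m}\frac{(a)_k}{k!}x^k\le\frac{(a)_m}{m!}\,\EE\big[x^m(1-x)^{-a-m}\big].
\end{equation}

Each entry of $U^TU'$ is distributed as a coordinate of a uniform unit vector in $\RR^{d'}$, so its even moments are at most those of $N(0,1/d')$. Put $v=d'/(8r^2)$. Since $x\le\norm{U^TU'}_2^2$, convexity gives $\EE e^{2vx}\le\sqrt2$.

For $c_1$ small we have $(a+m)/(1-\theta^2)\le v$. As $x\le\theta^2$, this implies $(1-x)^{-a-m}\le e^{vx}$. Also $x^m\le m!\,v^{-m}e^{vx}$. Substituting in \eqref{eq:eta} gives $\eta^2\le\sqrt2\,(a)_mv^{-m}\le C_2^2(n/d)^m$.
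\end{proof}

\subsection{The degree needed to separate two active sets}

Consider finitely many scalar predictors $x_i$ and a scalar response $y$, and let $\mathcal C$ be the open cone of their positive definite joint covariance matrices. For a set $A$ of predictors, let $V_A\subseteq\mathcal C$ consist of the matrices for which the regression of $y$ on all the predictors has zero coefficients outside $A$. Let $V_A^\circ$ be its dense subset on which every coefficient in $A$ is non-zero. All polynomials below are in the entries of the covariance matrix.

\begin{lemma}
\label{lem:double}
Let $\mathcal U\subseteq\mathcal C$ be an open set that meets $V_A$. Let $P$ be a polynomial of degree at most $2|A|+1$ that is non-negative on $\mathcal U$ and vanishes on $\mathcal U\cap V_A$. Then $P\equiv0$.
\end{lemma}

\begin{proof}
Let $F$ be the set of predictors outside $A$. Let $\mathcal Z$ be the set of symmetric matrices $\Gamma$, not necessarily positive, for which there is $b\in\RR^A$ with
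\[
\Gamma(k,y)=\sum_{i\in A}b_i\Gamma(k,i)\qquad\text{for all }k\in A\cup F .
\]
Then $V_A=\mathcal Z\cap\mathcal C$. The points of $\mathcal Z\cap\mathcal U$ are local minima of $P$, so $P$ and $\nabla P$ vanish there. The set $\mathcal Z$ is parametrized polynomially by $b$, $\Gamma(y,y)$ and the predictor block, and $\mathcal U$ corresponds to a non-empty open set of parameters. Hence $P$ and $\nabla P$ vanish on all of $\mathcal Z$, and on its closure.

This closure contains every symmetric $\Gamma$ such that, for some $i\in A$, $\Gamma(k,i)=0$ for all $k\in A\cup F$. Indeed, replacing these entries and their transposes by $\varepsilon\Gamma(k,y)$ gives an element of $\mathcal Z$ with $b=e_i/\varepsilon$.

Now fix $\Gamma\in\mathcal C$. We show that $P(\Gamma)=0$. We may apply an invertible linear map to $x_A$ and subtract a linear function of $x_A$ from $y$. These substitutions act linearly and invertibly on symmetric matrices, and they preserve $\mathcal Z$ and the degree of $P$. So we may assume that the $A\times A$ block of $\Gamma$ is diagonal and that $\Gamma(i,y)=0$ for $i\in A$.

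For $t\in\RR^{A\cup\{y\}}$, define $\Gamma_t$ from $\Gamma$ as follows. Multiply the entries $(k,i)$ and $(i,k)$ by $t_i$ for $k\in F$ and $i\in A\cup\{y\}$, and multiply the entry $(i,i)$ by $t_i$ for $i\in A$. If $t_y=0$, then $\Gamma_t\in\mathcal Z$, with $b=0$. If $t_i=0$ for some $i\in A$, then $\Gamma_t$ lies in the closure of $\mathcal Z$.

Thus $t\mapsto P(\Gamma_t)$ vanishes to second order on $|A|+1$ coordinate hyperplanes, and it is divisible by $\prod_it_i^2$. Since $\Gamma_t$ is affine in $t$, this polynomial has degree at most $2|A|+1$, so it is zero. Taking all $t_i=1$ gives $P(\Gamma)=0$.
\end{proof}

\begin{lemma}
\label{lem:match}
Let $s\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Let there be $s$ predictors, forming a set $J_1$, and let $J_0\subset J_1$ have size $s-1$. For every $\kappa>1$ there are finitely supported laws on $V_{J_0}^\circ$ and on $V_{J_1}^\circ$, with all spectra in $(1/\kappa,1)$, whose moments agree up to degree $2s-1$.
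\item Let there be $2s$ predictors, split into disjoint sets $J_0,J_1$ of size $s$. There are finitely supported laws on $V_{J_0}^\circ$ and on $V_{J_1}^\circ$ whose moments agree up to degree $2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Map each matrix to the vector of its monomials up to the stated degree. The required laws exist exactly when the convex hulls of the images of the two sets of matrices intersect. Two disjoint non-empty convex sets in finite dimension are separated by a hyperplane that does not contain both of them \citep[Theorem 11.3]{rock}. So if the laws do not exist, there is a polynomial $P$ of at most the stated degree that is $\le0$ on the first set, $\ge0$ on the second, and not identically zero on their union. We show that this is impossible.

\emph{(i)} Let $\mathcal U=\{\kappa^{-1}I\prec\Gamma\prec I\}$. It meets $V_{J_0}$, since it contains multiples of the identity. The set $V_{J_1}^\circ$ is dense in $\mathcal C$, so $P\ge0$ on $\mathcal U$. Hence $P=0$ on $\mathcal U\cap V_{J_0}$. The degree of $P$ is at most $2s-1=2|J_0|+1$, and Lemma~\ref{lem:double} gives $P\equiv0$.

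\emph{(ii)} By density, $P\le0$ on $V_{J_0}$ and $P\ge0$ on $V_{J_1}$. For each of the $2s+1$ variables $i$, let $P_i$ be obtained from $P$ by setting all entries involving $i$ to zero. This is a polynomial in the covariance of the other variables. Multiplying a variable by a non-zero scalar preserves $V_{J_0}$ and $V_{J_1}$. Letting the scalar tend to zero shows that $P_i\le0$ on the marginals of $V_{J_0}$ and $P_i\ge0$ on the marginals of $V_{J_1}$. We claim that every $P_i$ is identically zero.

Take $i\in J_1$. Every positive definite covariance of the other variables is a marginal of $V_{J_1}$. To see this, realize those variables as Gaussian and write $y=u+e+e'$. Here $u$ is the regression of $y$ on the other predictors, and $e,e'$ are independent halves of the residual, independent of those predictors. Setting $x_i=u+e$ gives a positive definite extension with $y=x_i+e'$. Hence $P_i\ge0$ on the whole reduced cone.

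On the other hand, a covariance of the other variables whose regression uses only $J_0$ is a marginal of $V_{J_0}$, as we see by taking $x_i$ independent of them. So $P_i$ vanishes on the reduced version of $V_{J_0}$. Its degree is at most $2s\le2|J_0|+1$, and Lemma~\ref{lem:double} gives $P_i\equiv0$.

For $i\in J_0$ the same argument applies to $-P$. Finally, every covariance of the predictors is a marginal of both sets, by taking $y$ independent. So $P_y\equiv0$, and the claim is proved.

Now fix $\Gamma\in V_{J_1}$, and for $t\in\RR^{2s+1}$ let
\[
f(t)=P\big(\operatorname{diag}(t)\,\Gamma\operatorname{diag}(t)\big).
\]
The polynomial $f$ is non-negative, and by the claim it vanishes on every coordinate hyperplane. It is therefore divisible by $\prod_it_i^2$, which has degree $4s+2$. But $f$ has degree at most $4s$, so $f\equiv0$ and $P(\Gamma)=0$. In the same way $P$ vanishes on $V_{J_0}$, which is a contradiction.
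\end{proof}

\subsection{Theorem \ref{th:lower}}
\label{app:lower}

\begin{proof}
Take the two laws of Lemma~\ref{lem:match}(ii) with $s=p_0$. Multiply all their atoms by one positive constant so that they are at most $I$. This preserves the regression coefficients and the matching of moments. Let $1/\kappa_0$ be the smallest eigenvalue of any atom.

If $\kappa\ge\kappa_0$, let $\pi_0,\pi_1$ be these laws and put $m=2p_0+1$. Otherwise use the laws of Lemma~\ref{lem:match}(i) and put $m=2p_0$. In both cases $m=2\gamma$.

Apply the construction of Lemma~\ref{lem:hide} with $r=1$. The last row is the response and the other rows are features. Let all remaining features be independent standard normal vectors in $\RR^d$, which does not affect total variation. Embed $\RR^d$ isometrically in $\LL^2(\mathcal S)$ and in $\LL^2(\mathcal T)$.

Every realization of the model is Gaussian and satisfies \textbf{A}--\textbf{D}. The common basis starts with the rows of $O$, and we take $\lambda_1=\dots=\lambda_d=1$ and $\lambda_\ell=0$ for $\ell>d$. The regression splits over the components, so under $\pi_i$ the active set is $J_i$. Moreover $\beta_j^2\ge Hb_*^2$ for $j\in J_i$, where $b_*>0$ is the smallest absolute value of a non-zero regression coefficient among the finitely many atoms.

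Choose $H=\lfloor c_2\min\{d,(d/n)^\gamma\}\rfloor$ with $c_2=\min\{1/2,1/(2C_2)\}$. If $n\le cd$ with $c$ small, then $H\ge1$, so $H$ is at least half the quantity inside the floor. For $c\le c_2b_*^2/2$, condition \textbf{E} then holds for every realization. Lemma~\ref{lem:hide} gives $\TV(P_{\pi_0},P_{\pi_1})\le1/2$. Since $J_0\ne J_1$, every procedure satisfies
\[
P_{\pi_0}[\hat J\ne J_0]+P_{\pi_1}[\hat J\ne J_1]\ge1-\TV(P_{\pi_0},P_{\pi_1})\ge\tfrac12 ,
\]
and hence $\mathcal R_n(\beta)\ge1/4$.
\end{proof}

\subsection{Theorem \ref{th:basis}}
\label{app:basis}

\begin{proof}
\emph{(i), upper bound.} The estimate of \eqref{eq:cycle} is now $\tr(\hat C_j\hat Q\hat C_{j'}^*)$, where $\hat Q$ is diagonal in the basis $(\phi_\ell)$. Its entries are $\hat q_\ell=\prod_i\hat\Gamma_\ell(a_i,a_i')$, with each factor computed from its own batch. The estimate is unbiased, and condition \textbf{D} gives $\EE\hat q_\ell^2\le(1+\nu)^k$.

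Condition on $\hat Q$ and expand in $\hat C_j$ and $\hat C_{j'}$ as in Lemma~\ref{lem:var}. Using $\norm{c_{j\ell}}^2\le\lambda_\ell$ and $\tr(\Sigma_\cY^2)\le d$, the conditional variance is at most
\[
\Big(\frac{2\nu}{N}+\frac{\nu^2d}{N^2}\Big)\sum_\ell\lambda_\ell^2\hat q_\ell^2 .
\]
The last sum has mean at most $(1+\nu)^kd$.

The conditional mean is $\sum_\ell\langle c_{j\ell},c_{j'\ell}\rangle\hat q_\ell$, whose weights are at most one in absolute value. For bounded deterministic $(v_\ell)$, condition \textbf{D} gives
\[
\Var\Big(\sum_\ell v_\ell\hat\Gamma_\ell(a,a')\Big)\le\frac{\nu}{N}\sum_\ell\lambda_\ell^2v_\ell^2 .
\]
Revealing the batches one at a time shows that the conditional mean has variance at most $k(1+\nu)^k\nu d/N$.

The total variance is therefore $\mathcal O((1+d/N)^2)$ for every $k\le2p_0+1$. The proof of Theorem~\ref{th:upper} applies with $\sigma=\mathcal O(1+d/N)$.

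\emph{(i), lower bound.} Take $q=2$ and $r=1$. Let $\pi_0$ be the point mass at $I$. Under $\pi_1$, let the variances be one and the covariance be $\pm1/2$ with equal probabilities. Lemma~\ref{lem:hide} applies with $m=2$. The features have identity covariance on $\RR^d$, so condition \textbf{A} holds for a fixed basis, which we take to be the given one. The active sets are $\emptyset$ and $\{1\}$, with $\beta_1^2=H/4$ in the second case. We conclude as in Appendix~\ref{app:lower}.

\emph{(ii)} Take $q=3$ and $r=2k$. Within a block, let $x$ be the first coordinate of feature 1, let $z_1,\dots,z_{2k}$ be the coordinates of feature 2, and let $y$ be the first coordinate of the response. Arrange them in the cycle
\[
y,\ z_1,\dots,z_k,\ x,\ z_{k+1},\dots,z_{2k},\ y ,
\]
which has $2k+2$ edges. Give all coordinates of the block variance $(1+1/\kappa)/2$. Give neighbors on the cycle covariance $\pm\varepsilon$, where $\varepsilon=(1-1/\kappa)/4$, and make all other covariances zero. The spectrum lies in $[1/\kappa,1]$.

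Under $\pi_0$ and $\pi_1$, the signs are uniform subject to their product $\omega$ being $-1$ and $+1$, respectively. Any $2k+1$ of the signs are independent and uniform under both laws. So Lemma~\ref{lem:hide} applies with $m=2k+2$.

After changing the signs of variables, we may assume that the last edge has sign $\omega$ and that all others are positive. Let $K$ be the inverse of the tridiagonal covariance matrix of $(z_1,\dots,z_k,x,z_{k+1},\dots,z_{2k})$. The regression coefficient of $x$ is
\[
\varepsilon\big(K_{1,k+1}+\omega K_{2k+1,k+1}\big)=\varepsilon(1+\omega)K_{1,k+1},
\]
by reflection symmetry. The entry $K_{1,k+1}$ is non-zero, because its cofactor is $\pm\varepsilon^k$ times a positive principal minor. So feature 1 is active under $\pi_1$ and inactive under $\pi_0$.

Feature 2 is active under both laws. Otherwise the regression would use $x$ alone, and $\EE[yx]=0$ would force its coefficient to vanish, contradicting $\EE[yz_1]\ne0$.

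Each active surface thus has squared norm at least a constant times $H$. We conclude as in Appendix~\ref{app:lower}, with $c_2=\min\{1/(2r),1/(2C_2)\}$ and $(d/n)^{m/2}\ge(d/n)^k$.
\end{proof}

\end{document}
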